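# Differentially Private All-Pairs Shortest Distances for Low Hidden Tree-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebrahimi, Tofighi Mohammadi and Kermani [9] release the shortest distances of a graph with private edge weights by recursing on a public tree decomposition. We ask what happens when only the shortest paths have low tree-width, so that the decomposition depends on the weights and is itself private. We show that this costs only logarithmic factors. A single $(\varepsilon,\delta)$-differentially private algorithm, running in expected polynomial time on any public graph, has additive error $\tilde O(\sqrt p/\varepsilon)$ whenever the private distances are those of some graph of tree-width $p$ on the same vertices. It is given neither that graph nor $p$. The exponent of $p$ is optimal. The best earlier guarantee for such inputs was $\tilde O(n^{1/3}/\varepsilon)$, even for $p=1$. The same algorithm adapts to low highway dimension and to small hub labels.

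## I. Introduction

### A. Differential Privacy

Differential privacy (DP), due to Dwork et al. [8], requires a randomized algorithm to behave almost identically on neighboring inputs. This requirement applies to every input. Accuracy, in contrast, may vary with the input, and one would like an algorithm to be more accurate on well-structured data. The difficulty is that the structure is then part of what must be protected.

### B. Sensitivity

The noise needed to release a function is governed by its sensitivity, the largest change in its value between neighboring inputs. A table of high sensitivity can often be assembled from pieces of low total sensitivity. If the pieces are fixed in advance, one perturbs them and assembles the result. If the right pieces depend on the data, choosing them already leaks information.

### C. Differential privacy on graphs

In Sealfon's model [13], a connected graph $G=(V,E)$ on $n$ vertices is public and its non-negative edge weights $w$ are private. The all-pairs shortest distances (APSD) problem asks for the table of distances $d_w$ with small maximum additive error.

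The algorithm of [9] has polylogarithmic error when $G$ has bounded tree-width. However, the distances depend only on the edges that shortest paths need. A city's street grid may have large tree-width while its fastest routes follow a much simpler network, which the private travel times determine. This suggests a question.

> *Does low tree-width still help when it is a property of the private distances, and not of the public graph?*

We prove that it does. Suppose that $d_w$ is within $\eta$ of the distances of some weighted graph on $V$ of tree-width $p$. Then our $(\varepsilon,\delta)$-DP algorithm has error
$$\tilde O(\sqrt p/\varepsilon)+O(\eta\log n),$$
where $\tilde O$ hides powers of $\log n$ and $\log(1/\delta)$. The public graph may be complete, and privacy holds for all weights. The dependence on $p$ is optimal even for public decompositions. The power of $\log n$ in our bound is large, so the result is an asymptotic one.

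Section II discusses earlier work and Section III explains the ideas. Section IV collects definitions and cited facts. Section V gives the algorithm and its analysis, and Section VI concludes. The lemmas are proved in the appendix.

## II. Related Works

Sealfon [13] obtained error $\tilde O(n/\varepsilon)$ on general graphs and polylogarithmic error on trees. He also showed that releasing a nearly shortest path, as opposed to its length, can require error $\Omega(n)$.

Chen et al. [5] improved the general bound to $\tilde O(\sqrt n/\varepsilon)$ under $(\varepsilon,\delta)$-DP and $\tilde O(n^{2/3}/\varepsilon)$ under $\varepsilon$-DP. Bodwin et al. [3] proved a lower bound of $\tilde\Omega(n^{1/4})$.

For a public graph of tree-width $p$, Ebrahimi et al. [9] gave error $\tilde O(p^2/\varepsilon)$ under $\varepsilon$-DP. Dinitz et al. [7] gave $\tilde O(p/\varepsilon)$ under $(\varepsilon,\delta)$-DP.

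Fan, Liu and Zou [10] released the distances among $h$ public terminals with error $h^{1/2+o(1)}/\varepsilon$. Tofighi Mohammadi and Ebrahimi [14] sharpened this to $\tilde O(\sqrt h/\varepsilon)$, and obtained $\tilde O(h/\varepsilon)$ under $\varepsilon$-DP. Their resulting bounds for general graphs, $\tilde O(n^{1/3}/\varepsilon)$ and $\tilde O(\sqrt n/\varepsilon)$, are the best we know of. Both papers handle planar graphs by using public separators as terminals. That approach is also open for a public tree decomposition, so we do not claim the public case as new.

The structural bounds above concern the public graph. Ashvinkumar et al. [2] construct low-sensitivity shortcuts from the true shortest paths, and point out that this prevents their use for private APSD. The same obstacle affects hub labels [6] and highway dimension [1], which are standard explanations for the tractability of road networks and which depend on the weights.

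We borrow two ideas. Privately selecting locations that serve many pairs, until the remaining pairs overlap little, comes from [10]. Using edge capacities in a flow problem to bound the sensitivity of a score on every input comes from [14]. We also use the exponential mechanism [12] and the standard technique of rounding by repeated random halving.

## III. Technical Overview

The algorithm of [9] cuts $G$ along bags of a tree decomposition and adds shortcuts between the bags. The subproblems at each depth are edge-disjoint, which keeps the sensitivity low.

**Example 1 (A hidden path).** Let $G$ be complete and let each vertex $v$ have a private position $x_v$ on a line. Put $w(uv)=|x_u-x_v|+r_{uv}$, where the delays $r_{uv}\ge0$ are private and vanish for consecutive points. The distances are those of a path. Yet $G$ has no separator, and the order of the path is private.

We face three challenges.

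1. There are no public subproblems. Structure at many different places must be found with one small privacy budget.
2. The neighbors of a structured input need not be structured, so the privacy proof cannot use the structure.
3. A private algorithm cannot distinguish shortest paths from nearly shortest ones. The latter may form a graph of large tree-width.

Our algorithm never outputs a decomposition. It maintains a public table $U$ of upper bounds on the distances and works as follows.

**Stage 1:** Noisy edge weights give a table with error $\Delta=\tilde O(n/\varepsilon)$. Stages 2 and 3 are then repeated to reduce $\Delta$ geometrically.

**Stage 2:** Say that a vertex *covers* a pair if going through it beats the table by roughly $\Delta/2$ or more. Suppose that no vertex covers more than $K$ pairs. We select a set of *hubs* that covers many pairs, and Stage 3 corrects almost all of these pairs. After $O(\log n)$ repetitions, $K$ is halved. Once $K<1$, the error has dropped.

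The selection uses a linear program with edge capacities, which addresses challenge 2. We sample its variables from a log-concave distribution, keep the large ones, and discard half of the rest at random. This selects many objects at once, which addresses challenge 1.

**Stage 3:** We publish upper bounds on distances from the hubs, moving outward in $O(\log n)$ steps. At each step, the parts of the routes that remain private become less congested, so more bounds can be published.

Tree-width enters only in the analysis of this stage. For any set of hubs there is a much smaller set $Y$ such that each vertex has only $\tilde O(p)$ hubs that are not "behind" $Y$. The set $Y$ covers at most $K|Y|$ pairs, which we can ignore. For the other pairs, every improving route stays among vertices for which its hub is not behind $Y$, whether or not the route is shortest. This addresses challenge 3. After the hubs are randomly split into $\tilde O(p)$ classes, only $O(\log n)$ hubs of a class compete for any edge. Composition over the classes gives the factor $\sqrt p$.

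## IV. Preliminaries

### A. Graph Theory

The graph $G$ is simple, undirected and connected, with $n\ge2$. Paths are simple, and a single vertex is a path. A *pair* is an unordered pair of distinct vertices. We write $d=d_w$, $B(v,r)=\{u:d(u,v)\le r\}$ and $z_+=\max(z,0)$.

A tree decomposition is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any vertex form a nonempty subtree. A graph has tree-width at most $p$ if it has a decomposition with bags of size at most $p+1$.

**Definition 1 (Hidden tree-width).** The weights $w$ have *hidden tree-width at most $p$ with slack $\eta$* if some non-negatively weighted graph $H$ on $V$, of tree-width at most $p$, satisfies $|d_H-d_w|\le\eta$ on all pairs.

For example, $H$ may be a subgraph of $G$ containing a shortest path for every pair, with $\eta=0$.

**Definition 2 (Hub labels [6]).** The weights have *hub labels of size $h$* if there are sets $\mathrm{Hub}(v)\subseteq V$ of size at most $h$ such that, for all $u,v\in V$, some $z\in\mathrm{Hub}(u)\cap\mathrm{Hub}(v)$ has $d(u,z)+d(z,v)=d(u,v)$.

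**Definition 3 (Highway dimension [1]).** Positive weights have *highway dimension at most $h$* if, for every vertex $u$ and every $r>0$, some set of at most $h$ vertices meets all shortest paths of length more than $r$ that lie in $B(u,4r)$.

We use these three notions only through the following property.

**Definition 4 (Shielding).** Fix $\eta\ge 0$. A set $Y$ *shields* $a$ from $v$ if $d(v,z)+d(z,a)\le d(v,a)+\eta$ for some $z\in Y$. For $\kappa\ge1$, the weights are *$(\kappa,\eta)$-shieldable* if the following holds for every $Z\subseteq V$ and $q\ge1$. There is a set $Y\subseteq V$ with $|Y|\le|Z|/q$ that shields from each vertex all but at most $q\kappa$ members of $Z$.

Taking $Y=\emptyset$ shows that all weights are $(n,0)$-shieldable.

### B. Differential Privacy

**Definition 5 (Differential privacy [8], [13]).** Weights $w,w'$ are *neighbors* if $\|w-w'\|_1\le1$. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(w)\in S]\le e^\varepsilon\Pr[\mathcal M(w')\in S]+\delta$ for all neighbors and all events $S$. When $\delta=0$ it is $\varepsilon$-DP.

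**Proposition 1 (Laplace mechanism [8]).** Adding independent $\mathrm{Lap}(b/\varepsilon)$ noise to the coordinates of a function of $\ell_1$ sensitivity $b$ is $\varepsilon$-DP.

**Proposition 2 (Composition [4]).** Fix $\varepsilon_1,\dots,\varepsilon_k$ and let $v=\sum_j\varepsilon_j^2$. An adaptive composition of $\varepsilon_j$-DP algorithms, with any post-processing, is $(\sum_j\varepsilon_j)$-DP. It is also $(v/2+\sqrt{2v\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

**Proposition 3 (Log-concave sampling [11, Theorem 2.1]).** Let $f$ be a convex $\Lambda$-Lipschitz function on $[0,2]^k$, given by an evaluation oracle, and let $0<\gamma<1$. With $\mathrm{poly}(k,\Lambda,\log(1/\gamma))$ operations and evaluations in expectation, one can sample from a density that is everywhere within a factor $e^{\pm\gamma}$ of the density proportional to $e^{-f}$.

**Proposition 4 (Lower bound [14, Theorem 1.2]).** For every $n\ge 2$ there is an $n$-vertex planar graph on which every $(\varepsilon,\delta)$-DP algorithm for APSD, with $\varepsilon\le1$, $\delta\le\varepsilon/(16e)$ and failure probability below $1/2$, has error $\Omega(n^{1/4}/(\varepsilon\sqrt{\log n}))$.

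## V. Main result

Put $L=\lceil C\log_2n\rceil$ for a sufficiently large absolute constant $C$. *With high probability* means with probability at least $1-nL^{O(1)}2^{-L}$. We first describe the linear programs that the algorithm uses.

A *template* consists of a pair $i$, at most one *key* from a finite set $\Sigma$, the end vertices of three paths, and two real *allowances* $b_1,b_2$. A *route* $R$ is a template together with paths $P_1,P_2,P_3$ that have these ends. Its *defect* is
$$\mathrm{def}(R)=(w(P_1)-b_1)_++(w(P_2)+w(P_3)-b_2)_+ .$$
Given a tolerance $\alpha$, a route is *exact* if its defect is $0$ and *admissible* if its defect is less than $\alpha$.

An *assignment* $x$ gives each route a mass $x_R\ge0$ so that the total mass $x(i)$ of each pair $i$ is at most $1$. Let $|x|$ be the total mass, and let $x^\sigma$ be the restriction of $x$ to the routes with key $\sigma$. Given capacities $c_1,c_2,c_3>0$, define
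$$\mathrm{load}_k(x)=\max_{e\in E}\sum_{R:\,e\in P_k}x_R,\qquad \mathrm{val}(x)=\sum_Rx_R\Big(1-\frac{\mathrm{def}(R)}\alpha\Big),$$
$$\mathrm{use}_\sigma(x)=\max\Big\{\max_ix^\sigma(i),\ \max_k\frac{\mathrm{load}_k(x^\sigma)}{c_k}\Big\}.$$
Given a budget $M$, an assignment is *$\rho$-feasible* if
$$\mathrm{load}_k(x)\le\rho c_k\quad(k=1,2,3)\qquad\text{and}\qquad\sum_\sigma\mathrm{use}_\sigma(x)\le\rho M.$$
Loads and uses are monotone, subadditive and homogeneous in $x$. They do not depend on $w$.

A *table* $U$ is a symmetric function on $V\times V$ with zero diagonal. A vertex $v$ *$\theta$-covers* the pair $\{s,t\}$ if
$$d(s,v)+d(v,t)\le U(s,t)-\theta .$$
A set $\theta$-covers a pair if one of its members does. A *label* is a triple $(a,v,\ell)$, and it is *true* if $d(a,v)\le\ell$.

---

**Algorithm 1: Selecting Keys (SELECT)**

**Input:** templates, capacities $c_1,c_2,c_3$, budget $M\ge1$, accuracy $\xi\in(0,1]$, tolerance $\alpha\ge1$.

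1. Set $\hat c=\max_kc_k$, $\ \tau=\xi^2/(216L^3)$, $\ \lambda=4L/\tau$ and $\beta=9L\lambda/(\xi\hat c)$. Mark all keys *open*.
2. Repeat $3L$ times:
   - For a vector $y$ with one coordinate in $[0,2]$ per open key, let $F(y)$ be the maximum of $\mathrm{val}(x)$ over $1$-feasible $x$ with $x^\sigma=0$ for rejected keys and $\mathrm{use}_\sigma(x)\le y_\sigma$ for open keys.
   - Sample $y$ with density proportional to $\exp(\beta F(y)-\lambda\|y\|_1)$, up to a factor $e^{\pm1/(2\alpha)}$.
   - Mark each open key with $y_\sigma>\tau$ *accepted*. Mark each remaining open key *rejected* independently with probability $1/2$.
3. Return the set of accepted keys.

---

**Algorithm 2: Correcting the Pairs Covered by the Hubs (REPAIR)**

**Input:** a table $U$, hubs $Z\subseteq V$, numbers $K,\vartheta$, and the parameters $\Delta,\kappa,\alpha,g$ of Algorithm 3.

1. Set $\rho=L^{-15}$, $\ K_j=2^{1-j}K/\rho$ and $\vartheta_j=\vartheta-3j\alpha$. Give each hub one of $\kappa/\rho$ colors, independently and uniformly.
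2. For each nonempty color class $A$, set $\mathcal L_A=\{(a,a,0):a\in A\}$. Then, for $j=0,\dots,L-1$:
   - For all ordered $s\ne t$ and all $(a,u,\ell),(a,u',\ell')\in\mathcal L_A$, put $b=U(s,t)-\vartheta_j+\alpha-\ell'$. Create the following templates for the pair $\{s,t\}$:
     - one with no key, ends $(u,u),(u,s),(u',t)$ and allowances $(0,\ b-\ell)$;
     - for each $v\in V$ and $\ell^*\in\alpha\mathbb Z$ with $|\ell^*-U(a,v)|\le\Delta$, one with key $(a,v,\ell^*)$, ends $(u,v),(v,s),(u',t)$ and allowances $(\ell^*-\ell,\ b-\ell^*)$.
   - Run SELECT on these templates with capacities $(K_j/\rho,\ \rho K_j/4,\ K_j/2)$, budget $L^5K|A|/(\rho^3K_j)$, accuracy $\rho^5/L^5$ and tolerance $\alpha$.
   - For each returned key $(a,v,\ell^*)$, add $(a,v,\ell^*+\alpha)$ to $\mathcal L_A$.
3. Call $\{s,t\}$ *certified* if some $\mathcal L_A$ contains labels $(a,s,\ell),(a,t,\ell')$ with $\ell+\ell'\le U(s,t)-(\vartheta-g)$. Subtract $\vartheta-g$ from the entry of each certified pair and return $U$.

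---

**Algorithm 3: Reducing the Error by a Constant Factor (REDUCE)**

**Input:** a table $U$, a number $\Delta\ge40L^2$ and an integer $1\le\kappa<2n$.

1. Set $\alpha=\Delta/(40L^2)$, $\ g=3L\alpha$ and $\theta=\Delta/2$.
2. For $K=n^2,\ n^2/2,\ n^2/4,\dots$, while $K\ge1$:
   - For $r=0,1,\dots$, while $X_r:=n^2/2^r>K/4$:
     - Set $\theta_r=\theta+2g+r\alpha$. For each pair $\{s,t\}$ and each $a\in V$, create a template with key $a$, ends $(a,a),(a,s),(a,t)$ and allowances $(0,\ U(s,t)-\theta_r-\alpha)$.
     - Let $Z$ be the output of SELECT on these templates with all capacities $12LK$, budget $4LX_r/K$, accuracy $L^{-3}$ and tolerance $\alpha$.
     - Set $U\leftarrow\text{REPAIR}(U,Z,K,\theta_r)$.
   - Set $\theta\leftarrow\theta+3g$.
3. Return $U$.

---

**Algorithm 4: Private All-Pairs Distances Without a Decomposition**

**Input:** $G,w,\varepsilon,\delta$.

1. Replace each weight $w_e$ by $(\lfloor n^2w_e\rfloor+1)/n^2$. All later steps use these rounded weights.
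2. Let $U$ be the distance table of the weights $(w_e+\mathrm{Lap}(4/\varepsilon)+4L/\varepsilon)_+$, with independent noise. Set $\Delta_0=8nL/\varepsilon$.
3. For each power of two $\kappa$ with $1\le \kappa<2n$:
   - Set $\Delta_{\min}(\kappa)=L^{271}\sqrt{\kappa\ln(1/\delta)}/\varepsilon$. If $\delta=0$, use $L^{271}\kappa/\varepsilon$ instead.
   - For $\Delta=\Delta_0,\ \frac34\Delta_0,\ (\frac34)^2\Delta_0,\dots$, while $\Delta\ge\Delta_{\min}(\kappa)$, set $U\leftarrow\text{REDUCE}(U,\Delta,\kappa)$.
4. Return $U$.

---

**Theorem 1 (Main theorem).** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Algorithm 4 is $(\varepsilon,\delta)$-DP on every public graph. If $w$ is $(\kappa,\eta)$-shieldable, then with probability at least $1-1/n$ its error on all pairs is*
$$O\Big(\frac{\sqrt{\kappa\log(1/\delta)}}{\varepsilon}\operatorname{polylog}n+\eta\log n\Big).$$
*In particular, for hidden tree-width at most $p$ with slack $\eta$, this bound holds with $\kappa=p+1$. For $\delta=0$, the algorithm is $\varepsilon$-DP and the bound holds with $\kappa$ in place of $\sqrt{\kappa\log(1/\delta)}$.*

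Planar graphs have tree-width $O(\sqrt n)$. By Proposition 4, the exponent $1/2$ of $p$ therefore cannot be lowered, even when $H=G$ is public.

The proof rests on five lemmas. The first lists inputs to which the theorem applies.

**Lemma 1 (Sources of shielding).**

- *(a) Weights of hidden tree-width at most $p$ with slack $\eta$ are $(p+1,3\eta)$-shieldable.*
- *(b) Weights with hub labels of size $h$ are $(h^2,0)$-shieldable.*
- *(c) Weights of highway dimension at most $h$ are $(O(h\log 2D),0)$-shieldable, where $D$ is the ratio of the largest to the smallest nonzero distance.*

Thus the $(\varepsilon,\delta)$-DP error is $\tilde O(h/\varepsilon)$ in case (b) and $\tilde O(\sqrt{h\log 2D}/\varepsilon)$ in case (c).

The next lemma describes SELECT. Its last part says that the selected keys serve almost all pairs that could be served with a small share of the resources. This lets the analysis follow a set of pairs that the algorithm does not know.

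**Lemma 2 (Private selection).** *For weights at $\ell_1$ distance at most $2$, the output probabilities of SELECT differ by a factor of at most $\exp(L^7/(\xi^3\alpha))$.*

*Suppose that $|\Sigma|\le2^L$, and let $N>0$ be an upper bound on the mass of every $1$-feasible assignment on admissible routes. With probability at least $1-2^{-L}$, the output $S$ satisfies the following.*

- *(a) Each key in $S$ is the key of an admissible route.*
- *(b) $|S|\le L^5M/\xi^2$.*
- *(c) There is a $1$-feasible assignment $x'$ on admissible routes, using no key outside $S$, such that for every $\rho>0$ and every $\rho$-feasible assignment $x$ on exact routes,*
$$\sum_i(x(i)-x'(i))_+\le(\rho+\xi)N+\xi\hat cM.$$

To reduce congestion we cut paths. The *tail* of an oriented path with respect to $X\subseteq V$ is its part from its last vertex in $X$ onward. If the path misses $X$, its tail is the whole path.

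**Lemma 3 (Few cuts give low load).** *Consider finitely many oriented paths in $G$ with non-negative masses of sum $W$, and let $k>0$. There is a set $X$ of at most $6LW/k$ vertices such that the tails put mass at most $k$ on every edge.*

Together with shielding, these two lemmas show that REPAIR corrects almost every pair that its hubs cover. In Lemmas 4–6, $w$ and $d$ refer to the rounded weights.

**Lemma 4 (Correcting covered pairs).** *With high probability, REPAIR satisfies the following.*

- *(a) If $U\ge d$ on input, then $U\ge d$ on output.*
- *(b) Suppose that $d\le U\le d+\Delta$, that $\vartheta\ge\Delta/2+2g$, and that $w$ is $(\kappa,g)$-shieldable. Suppose also that no vertex $(\vartheta-2g)$-covers more than $K$ pairs. Then all but $L^{-13}K|Z|$ of the pairs $\vartheta$-covered by $Z$ are certified.*

Alternating between hub selection and repair then reduces the maximum error.

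**Lemma 5 (Error reduction).** *If $d\le U\le d+\Delta$ and $w$ is $(\kappa,\ 3\Delta/(40L))$-shieldable, then with high probability REDUCE returns a table between $d$ and $d+\frac34\Delta$.*

*Proof of Theorem 1.* We begin with privacy. After rounding, neighbors are at $\ell_1$ distance at most $1+|E|/n^2\le2$. So step 2 of Algorithm 4 is $(\varepsilon/2)$-DP by Proposition 1. After that step, the weights are read only inside SELECT, whose other inputs are determined by earlier outputs and independent coins.

Every call has $\xi\ge L^{-80}$ and $\alpha=\Delta/(40L^2)$. By Lemma 2, it is $(L^{250}/\Delta_{\min}(\kappa))$-DP. Each of the loops over $\kappa$, $\Delta$, $K$ and $r$ has at most $L$ iterations, and REPAIR makes at most $\kappa L^{16}$ calls. Hence each $\kappa$ accounts for at most $2\kappa L^{19}$ calls. The privacy parameters $\varepsilon_j$ of all calls therefore satisfy
$$\sum_j\varepsilon_j^2\le\frac{2\varepsilon^2}{L^{22}\ln(1/\delta)}\quad\text{if }\delta>0,\qquad\sum_j\varepsilon_j\le\frac{2\varepsilon}L\quad\text{if }\delta=0.$$
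By Proposition 2, the calls together are $(\varepsilon/2,\delta)$-DP. This proves privacy.

We turn to accuracy. We may assume $\kappa\le n$. Let $\kappa'$ be the power of two in $[\kappa,2\kappa)$. Rounding increases each distance by at most $1/n$, so the rounded weights are $(\kappa',\eta+1)$-shieldable. Let $d$ denote their distances.

With probability at least $1-n^2e^{-L}$, every Laplace variable has magnitude at most $4L/\varepsilon$, and then $d\le U\le d+\Delta_0$. The table never increases. By Lemma 4(a) it stays at least $d$, whichever value of $\kappa$ is being tried.

In the iteration for $\kappa'$, Lemma 5 applies as long as $\Delta\ge14L(\eta+1)$. The final error with respect to the original weights is therefore at most
$$\max\{\Delta_{\min}(\kappa'),\ 14L(\eta+1)\}+1/n.$$
The total failure probability is at most $n^2e^{-L}+nL^{O(1)}2^{-L}\le1/n$. The statement about hidden tree-width follows from Lemma 1(a). $\square$

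### A. Time Complexity

We count arithmetic operations, treat linear programs as solvable in time polynomial in their size, and disregard finite precision. Let $U^0$ be the table after step 2 of Algorithm 4, and put $\Gamma=\|U^0-d\|_\infty+L^5\Delta_0$.

**Lemma 6 (Evaluating the score).** *In every call of SELECT made by Algorithm 4, the function $F$ is concave and $n^2$-Lipschitz in $\ell_1$. Its value is the optimum of a linear program of size $\mathrm{poly}(n,\Gamma)$.*

**Theorem 2.** *Algorithm 4 runs in expected time $\mathrm{poly}(n,1/\varepsilon)$.*

*Proof.* There are polynomially many calls, keys and templates. Since $\hat c\ge2^{-L}$, both $\beta$ and $\lambda$ are polynomially bounded in $n$. By Lemma 6 and Proposition 3, each sample takes expected time $\mathrm{poly}(n,\Gamma)$. Laplace noise has exponential tails, so each fixed moment of $\Gamma$ is $\mathrm{poly}(n,1/\varepsilon)$. $\square$

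## VI. Conclusion

Under $(\varepsilon,\delta)$-DP, the optimal $\sqrt p$ dependence on tree-width needs neither a public decomposition nor a public graph of low tree-width. It is enough that the private distances are close to those of some graph of tree-width $p$. The same algorithm also exploits hub labels and highway dimension.

We have not tried to reduce the power of $\log n$. We also leave open the optimal dependence on $p$ under $\varepsilon$-DP, and whether hub labels of size $h$ allow error $\tilde O(\sqrt h/\varepsilon)$.

## VII. Appendix

### A. Proof of Lemma 1

Fix $Z$ and $q$.

(a) Root a tree decomposition of $H$ with bags of size at most $p+1$. While more than $q(p+1)$ vertices of $Z$ remain, choose a deepest node whose subtree contains more than $q(p+1)$ of them. Add its bag to $Y$, and remove all vertices occurring in its subtree. There are at most $|Z|/(q(p+1))$ steps, so $|Y|\le|Z|/q$.

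Every component of $H-Y$ contains at most $q(p+1)$ members of $Z$. If none of its vertices was removed, this follows from the stopping rule. Otherwise, consider the first step that removed one. The component is connected and avoids the chosen bag, so it lies in the subtree of a single child. The bound then follows because the chosen node was deepest.

Unless $v$ and $a$ lie in the same component of $H-Y$, a shortest $v$–$a$ path of $H$ contains some $z\in Y$. In that case $d(v,z)+d(z,a)\le d_H(v,a)+2\eta\le d(v,a)+3\eta$.

(b) Let $Y$ consist of the vertices that lie in $\mathrm{Hub}(a)$ for more than $qh$ members $a$ of $Z$. Then $|Y|\le|Z|/q$. If $a$ is not shielded from $v$, then $\mathrm{Hub}(a)$ meets $\mathrm{Hub}(v)\setminus Y$. At most $h\cdot qh$ members of $Z$ do so.

(c) Cover the nonzero distances by $J=O(\log2D)$ intervals $(r_j,r_{j+1}]$ with $r_{j+1}=\frac43r_j$. Call $v$ *$j$-heavy* if $B(v,r_{j+1})$ contains more than $qhJ$ members of $Z$.

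For each $j$, take a maximal family of $j$-heavy vertices whose balls of radius $r_{j+1}$ are disjoint. It has at most $|Z|/(qhJ)$ members. For each member $u$, add to $Y$ the set given by Definition 3 for $u$ and $r_j$. Then $|Y|\le|Z|/q$.

If $v$ is $j$-heavy, its ball meets the ball of some member $u$, so $B(v,r_{j+1})\subseteq B(u,4r_j)$. Hence every $a$ with $d(v,a)\in(r_j,r_{j+1}]$ is shielded from $v$. It follows that the members of $Z$ not shielded from a vertex $v$ lie in $B(v,r_{j+1})$, for the largest $j$ such that $v$ is not $j$-heavy. If there is no such $j$, they lie in $\{v\}$. In both cases there are at most $qhJ$ of them. $\square$

### B. Proof of Lemma 2

*Privacy.* The feasible set defining $F(y)$ does not depend on $w$. For a $1$-feasible $x$, replacing $w$ by $w'$ changes $\mathrm{val}(x)$ by at most $3\hat c\|w-w'\|_1/\alpha\le6\hat c/\alpha$. The same bound holds for $F(y)$. Including normalization and sampling error, the log-density of one sample changes by at most $(12\beta\hat c+1)/\alpha$. Since $\beta\hat c=O(L^5/\xi^3)$, the total over $3L$ rounds is at most $L^7/(\xi^3\alpha)$.

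*One round.* Let $\pi$ be the ideal law of $y$. The actual law is at most $2\pi$. Let $\nu$ be the product law with density proportional to $e^{-\lambda\|y\|_1}$ on the same cube.

Let $F^*$ be the largest value of a $1$-feasible assignment that avoids the rejected keys, and let $y^*$ list the uses of the open keys in a maximizer. Then $y^*_\sigma\le1$ and $\|y^*\|_1\le M$. We have $F\le F^*$, with equality whenever $y\ge y^*$.

A coordinate of $\nu$ has hazard rate $\lambda/(1-e^{-\lambda(2-z)})\le2\lambda$ at $z\in[0,1]$. Hence $\nu(y\ge y^*)\ge e^{-2\lambda M}$, and
$$\frac{d\pi}{d\nu}(y)\le\exp\big(2\lambda M-\beta(F^*-F(y))\big).\tag{1}$$

*Part (a).* If $\sigma$ has no admissible route, deleting $x^\sigma$ never lowers the value. So $F$ does not depend on $y_\sigma$, and $\pi(y_\sigma>\tau)=\nu(y_\sigma>\tau)\le e^{-\lambda\tau}=e^{-4L}$. We take a union bound over the at most $2^L$ keys and the $3L$ rounds.

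*Part (b).* Let $k=\lceil6M/\tau\rceil$. Under $\nu$, the probability that at least $k$ coordinates exceed $\tau$ is at most $(2^Le^{-\lambda\tau})^k\le e^{-\lambda\tau k/2}\le e^{-3\lambda M}$. By (1), under $\pi$ it is at most $e^{-\lambda M}\le e^{-4L}$. Outside these events, $|S|\le18LM/\tau\le L^5M/\xi^2$.

*Part (c).* By (1), except with $\pi$-probability $e^{-\lambda M}$,
$$F(y)\ge F^*-3\lambda M/\beta=F^*-\xi\hat cM/(3L).$$
Let $\bar x$ attain $F(y)$ using only admissible routes. Each key that is still open after the acceptance step has $\mathrm{use}_\sigma(\bar x)\le\tau$. Obtain $\tilde x$ by deleting $\bar x^\sigma$ if such a key is now rejected, and doubling $\bar x^\sigma$ if it stays open.

Consider the $O(n^2)$ quantities
$$\bar x(i),\qquad\frac1{c_k}\sum_{R:\,e\in P_k}\bar x_R,\qquad\frac1M\sum_\sigma\mathrm{use}_\sigma(\bar x),\qquad\frac{\mathrm{val}(\bar x)}N.$$
Each is at most $1$ and is a sum of non-negative contributions from the keys and the keyless routes. An open key contributes at most $\tau$. For the first three quantities this is immediate. For the last, if $\bar x^\sigma\ne0$ then $\bar x^\sigma/\mathrm{use}_\sigma(\bar x)$ is a $1$-feasible assignment because $M\ge1$. Hence $\mathrm{val}(\bar x^\sigma)\le|\bar x^\sigma|\le\tau N$.

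Passing to $\tilde x$ changes each quantity by a sum of terms with independent random signs, whose squares add up to at most $\tau$. Put $\zeta=\xi/(6L)$. By Hoeffding's inequality, the change exceeds $\zeta$ in absolute value with probability at most $2e^{-\zeta^2/(2\tau)}=2e^{-3L}$. If no change does, then $\tilde x/(1+\zeta)$ is a $1$-feasible assignment that avoids all rejected keys and has value at least $F(y)-2\zeta N$.

So a round lowers $F^*$ by at most $\xi(N+\hat cM)/(3L)$. After $3L$ rounds no key is open, except with probability $2^L2^{-3L}$. Let $\mathrm{OPT}\le N$ be the initial value of $F^*$. We obtain a $1$-feasible $x'$ on admissible routes, using no key outside $S$, with
$$\mathrm{val}(x')\ge\mathrm{OPT}-\xi N-\xi\hat cM.\tag{2}$$
All the failure probabilities above sum to less than $2^{-L}$.

Now let $x$ be $\rho$-feasible and supported on exact routes. Scale down the routes of each pair to get $x''$ with $x''(i)=(x(i)-x'(i))_+$. Then $(x'+x'')/(1+\rho)$ is a $1$-feasible assignment, so
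$$\mathrm{val}(x')+|x''|\le(1+\rho)\,\mathrm{OPT}.$$
With (2), this gives $|x''|\le(\rho+\xi)N+\xi\hat cM$. $\square$

### C. Proof of Lemma 3

If $W\le k$, take $X=\emptyset$. Otherwise put $m=\lceil2W/k\rceil\le3W/k$.

Let $z$ be any probability distribution on $E$. Draw $m$ edges independently from $z$, and let $X$ be the set of their endpoints. An edge $e$ of a path lies in its tail only if neither $e$ nor any later edge of the path was drawn. If these edges have total probability $t_e$, the expected $z$-measure of the tail is at most
$$\sum_ez_e(1-t_e)^m\le\int_0^1(1-t)^m\,dt\le\frac1m,$$
where the sum is over the edges of the path. Thus, for every $z$, some set of at most $2m$ vertices makes the $z$-average tail load at most $W/m\le k/2$.

By the minimax theorem, there is a distribution on sets of at most $2m$ vertices under which every edge has expected tail load at most $k/2$. Take the union of $L$ independent such sets. Enlarging a set only shortens the tails, so by Markov's inequality a given edge has load above $k$ with probability at most $2^{-L}$. Since $|E|<2^L$, some union works for all edges. Its size is at most $2mL\le6LW/k$. $\square$

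### D. Proof of Lemma 4

Each pair $(a,v)$ has at most $2\Delta/\alpha+1\le81L^2$ keys, so $|\Sigma|\le2^L$. With high probability, the conclusions of Lemma 2 hold in all calls. We assume that they do.

*Part (a).* The initial labels are true. If $(a,v,\ell^*)$ is the key of an admissible route built from a true label $(a,u,\ell)$, then
$$d(a,v)\le\ell+w(P_1)<\ell^*+\alpha.\tag{3}$$
By Lemma 2(a) and induction, all labels are true. The new entry of a certified pair is therefore at least $\ell+\ell'\ge d(s,t)$.

*Part (b).* Apply Definition 4 to $Z$ with $q=1/\rho$ to obtain $Y$. Call a pair *exceptional* if $Y$ $(\vartheta-2g)$-covers it. There are at most $K|Y|\le\rho K|Z|$ exceptional pairs.

Each vertex has at most $\kappa/\rho$ unshielded hubs, and there are $\kappa/\rho$ colors. The probability that $L$ of these hubs receive a given color is at most $1/L!$. So, with high probability, each vertex has at most $L$ unshielded hubs in each class.

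Fix a class $A$ and put $N=K|A|$. Let $\Pi$ be the set of non-exceptional pairs $\vartheta$-covered by $A$. Then $|\Pi|\le N$.

A *$j$-plan* for $\{s,t\}$ consists of labels $(a,u,\ell),(a,u',\ell')$ present in $\mathcal L_A$ after $j$ steps, a *first path* $Q$ from $u$ to $s$, and a *second path* $Q'$ from $u'$ to $t$, such that
$$\ell+w(Q)+\ell'+w(Q')\le U(s,t)-\vartheta_j.\tag{4}$$
Either end of the pair may play the role of $s$. We call $a$ the hub of the plan. Note that $\vartheta_j\ge\vartheta_L=\vartheta-g$.

**Plans of non-exceptional pairs overlap little.** Suppose that $v$ lies on $Q$ and that $z\in Y$ shields $a$ from $v$. Since the labels are true,
$$d(s,z)+d(z,t)\le d(s,v)+d(v,a)+g+d(a,t)\le U(s,t)-\vartheta_j+g.$$
So the pair is exceptional. Consequently, among all plans for pairs in $\Pi$, those whose first path contains a given vertex have at most $L$ different hubs.

**Invariant.** We show that for $j=0,\dots,L$ one can put masses on $j$-plans for pairs in $\Pi$ so that:

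1. each pair has mass at most $1$, and the total mass is at least $|\Pi|-3j\rho N$;
2. on each edge, the first paths have mass at most $K_j$ and the second paths have mass at most $\rho K_j/2$.

For $j=0$, give each pair in $\Pi$ one plan of mass $1$, made of two shortest paths from a hub that $\vartheta$-covers it. Every vertex of these paths $\vartheta$-covers the pair. Both loads are therefore at most $K=\rho K_0/2$.

Assume the invariant for some $j<L$. For each hub separately, apply Lemma 3 to the first paths of its plans, with $k=\rho^2K_j/(4L)$. By the overlap bound, all tails together put mass at most $\rho^2K_j/4$ on each edge. The cut sets have total size at most $24L^2N/(\rho^2K_j)$.

Convert each plan into a route of step $j$, keeping its mass and taking $P_3=Q'$.

- If $Q$ misses the cut set of its hub, use the keyless template with $P_2=Q$.
- Otherwise, split $Q$ into $P_1$ and $P_2$ at its last cut vertex $v$. Use the key $(a,v,\ell^*)$, where $\ell^*$ is $\ell+w(P_1)$ rounded up to a multiple of $\alpha$.

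We check that this key exists. First, $\ell^*\ge d(a,v)\ge U(a,v)-\Delta$. Second, comparing (4) with $d(s,t)\le w(P_2)+d(v,a)+\ell'+w(Q')$ gives
$$\ell+w(P_1)-d(a,v)\le U(s,t)-d(s,t)-\vartheta_j\le\Delta/2,$$
so $\ell^*\le U(a,v)+\Delta$.

By (4), all the resulting routes are exact. The resulting assignment $x$ has loads at most $(K_j,\ \rho^2K_j/4,\ \rho K_j/2)$, which is $\rho$ times the capacities. Hence every use is at most $1$. The number of keys used is at most
$$81L^2\cdot\frac{24L^2N}{\rho^2K_j}\le\rho M,$$
where $M=L^5N/(\rho^3K_j)$ is the budget. So $x$ is $\rho$-feasible.

Conversely, every admissible route with a key satisfies
$$(\ell^*+\alpha)+w(P_2)+\ell'+w(P_3)<U(s,t)-\vartheta_j+3\alpha=U(s,t)-\vartheta_{j+1}.\tag{5}$$
A keyless admissible route satisfies (5) with $\ell$ in place of $\ell^*+\alpha$. By (3), the pair of any admissible route is $\vartheta_{j+1}$-covered by $A$. There are at most $N$ such pairs, so $N$ is a valid bound in Lemma 2.

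In this call, $\xi\hat cM=\rho N$ and $\xi\le\rho$. Lemma 2(c) gives an assignment $x'$ with $\sum_i(x(i)-x'(i))_+\le3\rho N$. Its restriction to $\Pi$ has mass at least $|x|-3\rho N$.

By (5), each route of $x'$ yields a $(j+1)$-plan, in which we take $P_3$ as the first path and $P_2$ as the second. Their loads are at most $c_3=K_{j+1}$ and $c_2=\rho K_{j+1}/2$. This proves the invariant for $j+1$.

**Conclusion.** For $j=L$, the plans containing at least one edge have total mass at most $n^2K_L\le\rho K\le\rho N$. In every other plan both paths are single vertices, and (4) shows that its pair is certified. So all but $(3L+1)\rho N$ pairs of $\Pi$ are certified.

Summing over the classes and adding the exceptional pairs, we miss at most $(3L+2)\rho K|Z|\le L^{-13}K|Z|$ pairs. $\square$

### E. Proof of Lemma 5

Assume that the conclusions of Lemmas 2 and 4 hold in all calls. Then $d\le U\le d+\Delta$ throughout. Lowering $U$ or raising the threshold can only shrink the set of pairs that a vertex covers.

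We claim that at the start of the iteration for $K$, no vertex $\theta$-covers more than $K$ pairs. This is clear for $K=n^2$. Assume it for some $K\ge1$. It then holds for all thresholds at least $\theta$ throughout that iteration, so Lemma 4(b) applies to each call of REPAIR.

Let $I_r(i)$ be the set of vertices that $\theta_r$-cover $i$ after $r$ passes of the inner loop, and put $\mu_r=rK/(4L)$. There are at most $L$ passes, so $\mu_r\le K/4$. For $y\in\mathbb R_{\ge0}^V$, write $y(I)=\sum_{a\in I}y_a$. We prove by induction on $r$ that
$$\sum_i\min\{1,\ y(I_r(i))\}\le\mu_r\|y\|_1+X_r\qquad\text{for all }y\ge0.\tag{6}$$
For $r=0$ this holds because $X_0=n^2$.

Consider pass $r$, whose budget is $M=4LX_r/K\ge1$. An admissible route for $i$ has its key in $I_r(i)$. For a $1$-feasible $x$ on admissible routes, applying (6) with $y_a=\mathrm{use}_a(x)$ gives
$$|x|\le\mu_rM+X_r=\mu_{r+1}M=:N\le LX_r.$$
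Let $x'$ be given by Lemma 2(c) for this $N$. Fix $y\ge0$. We bound the left side of (6) for $r+1$ by splitting the pairs into two groups, according to the table at the start of the pass.

*Pairs not $\theta_r$-covered by $Z$.* These have $x'(i)=0$. For each such $i$ and each $a\in I_{r+1}(i)$, take the route with key $a$ made of shortest paths, and give it mass $y_a/\max\{1,y(I_{r+1}(i))\}$. These routes are exact, because $\theta_{r+1}=\theta_r+\alpha$ and $U$ only decreases.

An edge lies on such routes for at most $K$ pairs, since its endpoints cover them. So the loads are at most $K$, and key $a$ has use at most $y_a$. The assignment is therefore $\rho$-feasible for $\rho=\|y\|_1/M+1/(12L)$. Its mass is exactly the contribution of this group. By Lemma 2(c), that contribution is at most
$$(\rho+L^{-3})N+12L^{-2}KM\le\mu_{r+1}\|y\|_1+X_r\Big(\frac1{12}+\frac1{L^2}+\frac{48}L\Big)\le\mu_{r+1}\|y\|_1+\frac{X_r}4.$$

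*Pairs $\theta_r$-covered by $Z$.* A certified pair is lowered by $\theta_r-g>\Delta/2$. Its error is then below $\Delta/2$, so $I_{r+1}(i)=\emptyset$. By Lemmas 4(b) and 2(b), the number of uncertified pairs in this group is at most
$$L^{-13}K|Z|\le L^{-2}KM=4X_r/L\le X_r/4.$$
Each contributes at most $1$. Adding the two groups proves (6) for $r+1$.

When the inner loop ends, $X_r\le K/4$ and $\theta_r\le\theta+3g$. Taking $y$ in (6) to be the indicator of one vertex shows that no vertex $(\theta+3g)$-covers more than $K/2$ pairs. This proves the claim.

After the last iteration, no vertex $\theta$-covers any pair, and
$$\theta\le\Delta/2+3gL=\Delta/2+9\Delta/40<3\Delta/4.$$
In particular, $s$ does not $\theta$-cover $\{s,t\}$. Hence $U(s,t)<d(s,t)+\frac34\Delta$. $\square$

### F. Proof of Lemma 6

The constraints defining $F$ are jointly convex in $(x,y)$ and the objective is linear, so $F$ is concave. It is also non-decreasing. If $y_\sigma$ is lowered by $z$, scaling down $x^\sigma$ restores feasibility. This loses at most $n^2z$ in value, because $|x^\sigma|\le n^2\,\mathrm{use}_\sigma(x)$. The Lipschitz bound follows.

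There are at most $L^4$ calls of REPAIR, and each lowers an entry by at most $\Delta_0$. So on every execution, each table entry, label value and key value $\ell^*$ is within $\Gamma$ of the corresponding distance. By the triangle inequality, each path of an admissible route exceeds the distance between its ends by at most $3\Gamma$. For example, a keyed route of REPAIR has
$$w(P_1)<\ell^*-\ell+\alpha\le d(u,v)+3\Gamma,$$
$$w(P_2)+w(P_3)<U(s,t)-\ell^*-\ell'\le d(v,s)+d(u',t)+3\Gamma.$$
The other templates are handled in the same way. An optimal assignment needs only admissible routes.

The rounded weights are positive multiples of $n^{-2}$. For each start vertex $u$, form an acyclic network whose nodes are the pairs $(v,l)$ with $l\in n^{-2}\mathbb Z$ and $0\le l-d(u,v)\le3\Gamma$. Its arcs are $(v,l)\to(v',l+w(vv'))$ for $vv'\in E$. The excess $l-d(u,v)$ never decreases along a walk, so every relevant path from $u$ appears in this network.

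Refine each template by specifying the lengths of its three paths, which fixes the defect. Give each refined template one mass variable and three flows of that value in the appropriate networks. The value, the pair masses and the edge loads are linear in these variables, and each use needs one auxiliary variable. This is a linear program of size $\mathrm{poly}(n,\Gamma)$.

Every assignment on admissible routes that is feasible for $F(y)$ gives a solution of the program with the same value. Conversely, the flows of a solution decompose into walks of $G$. Erasing their cycles gives paths with no larger loads, uses or defects. The optimum of the program is therefore $F(y)$. $\square$
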